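# Testing Multiple Inequality Hypotheses: The Price of Near Unbiasedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two or more inequalities on a normal mean with nonsingular covariance have no nontrivial unbiased test. This paper determines what can be detected when a bias $\varepsilon$ is tolerated, the number of inequalities being fixed and the covariance known. Up to constants, an alternative that is not too close to the null is detectable if and only if its distance from the null, plus the product of the two smallest values of $1+|\mu_j|$, exceeds $\sqrt{\log(1/\varepsilon)}$. One randomized test built from smoothed indicators attains this boundary in all directions. Exact constants are obtained in two problems as $\varepsilon\to0$. For two independent estimators with unit variances, and directions bounded away from the axes, the boundary is the hyperbola $|\mu_1\mu_2|=(2/\pi)\sqrt{2\log(1/\varepsilon)}$. For any number of inequalities with at least one non-positive correlation, the same quantity is the smallest Mahalanobis distance beyond which all alternatives can be detected. The hyperbola comes from an area inequality for amoebas of plane algebraic curves.

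**KEYWORDS**: Test, Multiple inequalities, Unbiasedness, Similarity on the boundary, Detection boundary, Indicator smoothing, Amoeba

**JEL SUBJECT AREA**: C1, C4

## 1 Introduction

This paper studies tests of the hypothesis that all $p\ge2$ elements of a parameter vector $\mu$ are non-negative. The rejection probability of such a test typically varies along the boundary of the null, according to how many inequalities bind or nearly bind. Its power then falls below the significance level $\alpha$ at some alternatives. Much of the literature can be read as an effort to reduce this bias. Chen and Szroeter (2012) smooth the indicators in a sum of negative parts and obtain a test whose rejection probability tends to $\alpha$ at each fixed boundary point. It is unbiased against local alternatives that violate every binding inequality, though not against all local alternatives.

Bias cannot be removed altogether. Lehmann (1952) showed that an unbiased test in the normal model has power identically equal to $\alpha$. His theorem does not say how much bias is needed to obtain a given amount of power. That is the question answered here.

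The contributions are as follows. Let $X\sim N(\mu,V)$, with $V$ known and nonsingular and $p$ fixed. Call a level $\alpha$ test *$\varepsilon$-unbiased* if its power is at least $\alpha-\varepsilon$ at every alternative. Write $\mu^-$ for the vector of negative parts and $|\cdot|$ for the Euclidean norm, and define

$$L=\log\frac1\varepsilon,\qquad R_\varepsilon=\frac2\pi\sqrt{2L},\qquad J(\mu)=|\mu^-|+\min_{i\ne j}(1+|\mu_i|)(1+|\mu_j|).\tag{1}$$

First, every $\varepsilon$-unbiased test has power close to $\alpha$ wherever $J(\mu)/\sqrt L$ is small. Conversely, a single $\varepsilon$-unbiased test has any prescribed power below one wherever $J(\mu)/\sqrt L$ and $|\mu^-|$ exceed a constant. Thus detection begins at a distance of order $L^{1/4}$ in a direction with no zero element. It begins at order $L^{1/2}$ in a direction with a zero element.

Second, for $p=2$, $V=I$ and directions bounded away from the axes, the best attainable power passes from $\alpha$ to one at $|\mu_1\mu_2|=(1+o(1))R_\varepsilon$. Equivalently, the least bias of a level $\alpha$ test with a given power in $(\alpha,1)$ at a distant alternative $\mu$ in such a direction is

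$$\exp\{-(\pi^2/8+o(1))\,\mu_1^2\mu_2^2\}.$$

Third, for any $p$, uniform detection is possible beyond Mahalanobis distance $(1+o(1))R_\varepsilon$. This distance cannot be reduced if some correlation is non-positive.

Finally, the test of the first result extends to uniformly asymptotically normal estimators whose covariance is bounded, estimated and possibly singular.

We now review related work. Andrews and Soares (2010), Romano, Shaikh and Wolf (2014) and Cox and Shi (2023) reduce the effect of slack inequalities through data-dependent critical values. Andrews (2012) shows that tests which are exactly similar on the boundary exist but have poor power. His result and Lehmann's are the closest predecessors of our lower bounds, and both concern exact constraints. Hirano and Porter (2012) and Bei and Navjeevan (2026) prove related impossibility theorems for estimation. McCormack (2025) characterizes the existence of unbiased tests in multinomial models.

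On the approximate side, Doss and Sethuraman (1989) show that variance must diverge as bias vanishes when no unbiased estimator exists. Shimodaira (2008) constructs approximately unbiased tests for regions with nonsmooth boundaries. Van Garderen and van Giersbergen (2021) construct a nearly similar test for mediation numerically. We know of no earlier matching bounds for the trade-off between bias and power in the present problem.

Several tools are borrowed. The smoothers use the geometrically spaced zeros of Newman (1964). The main lower bound rests on an inequality of Passare and Rullgård (2004). The construction attaining the hyperbola was suggested by the equality case of that inequality (Mikhalkin and Rullgård 2001) and by the products over roots of unity used for dimer models (Kenyon, Okounkov and Sheffield 2006). The third result uses the theory of one-sided Fourier transforms of Paley and Wiener (1934).

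Section 2 sets out the problem and the smoothing method. Section 3 constructs the test. Section 4 gives the detection boundary up to constants, and Section 5 gives the exact constants. Section 6 treats estimated covariance. Section 7 concludes. Appendix A derives the properties of the smoothers and Appendix B proves the theorems.

## 2 Bias, Smoothing and Adjustment in Inequality Tests

We observe $X\sim N(\mu,V)$ and test

$$H_0:\mu_j\ge0\text{ for all }j\qquad\text{versus}\qquad H_1:\mu_j<0\text{ for some }j.$$

With a normal sample of size $T$ and mean $\theta$, $X$ is $\sqrt T$ times the sample mean and $\mu=\sqrt T\theta$. The level $\alpha\in(0,1)$ and the dimension $p\ge2$ are fixed. Throughout, $Z\sim N(0,V)$. For nonsingular $V$ we write $\|y\|^2=y'V^{-1}y$, and $d_V(\mu)$ denotes the distance from $\mu$ to $H_0$ in this norm.

### 2.1 The Bias Constraint

A test is a measurable function $\phi:\mathbb R^p\to[0,1]$, with power $\beta(\mu)=E_\mu\phi(X)$. For $0<\varepsilon<1$, it is $\varepsilon$-unbiased if

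$$\beta\le\alpha\ \text{ on }H_0,\qquad \beta\ge\alpha-\varepsilon\ \text{ on }H_1.\tag{2}$$

For nonsingular $V$, substituting a complex mean in the normal density extends $\beta$ to an entire function with

$$|\beta(x+iy)-\alpha|\le e^{\|y\|^2/2}.\tag{3}$$

By continuity, (2) implies $|\beta-\alpha|\le\varepsilon$ on the boundary of $H_0$. A test with this weaker property is called *$\varepsilon$-similar*.

### 2.2 Smoothing with Exact Adjustment

Chen and Szroeter (2012) subtract a derivative term from their smoothed statistic to offset, approximately, the effect of noise on its mean. For entire functions the effect of noise can be offset exactly, by a device familiar from measurement error models (see Stefanski 1989). Let $f$ be entire and real on $\mathbb R^p$, with $\sup_xE|f(x+iZ)|<\infty$. Define the real function $f^V(x)=Ef(x+iZ)$. Then

$$E_\mu f^V(X)=f(\mu).\tag{4}$$

Indeed, the left side is $Ef(\mu+\tilde Z+iZ)$, where $\tilde Z$ is an independent copy of $Z$. The law of $\tilde Z+iZ$ is invariant under multiplication by $e^{i\omega}$, so (4) follows from the mean value property.

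We can therefore design a power function first and obtain the test by adjustment. The difficulty is to satisfy (2) with a function that grows slowly enough off the real domain for the adjusted function to stay in $[0,1]$.

## 3 Asymmetric Smoothers and Construction of the Test

For an integer $n\ge1$ and a spacing $\lambda>0$, define

$$w(s)=e^{\sqrt n\,s-s^2/2}\prod_{k=0}^n\bigl(s+\sqrt n\,e^{-\lambda k}\bigr)^2,\qquad \Psi_{n,\lambda}(t)=\frac{\int_0^tsw(s)\,ds}{\int_0^\infty sw(s)\,ds}.\tag{5}$$

This function plays the role of the indicator $1\{t>0\}$ at resolution $\sqrt n$. The zeros of $w$ keep $\Psi_{n,\lambda}(-t)/\Psi_{n,\lambda}(t)$ away from one as $t\downarrow0$, until both terms are negligible.

Assume $L\ge1$, and let $n_*$ be the largest power of two not exceeding $\sqrt L$. For $n\in\{1,2,4,\dots,n_*\}$ put

$$\lambda_n=5L/n^2,\qquad A_n=\lceil\lambda_n+\log(2p)\rceil,\qquad n'=4nA_n.$$

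Thus $nn'$ is of order $L$. Given $n$ and an index $j$, assign the smoother $\Psi_j=\Psi_{n,\lambda_n}$ to coordinate $j$. Assign $\Psi_i=\Psi_{n',1/A_n}$ to each coordinate $i\ne j$. Define

$$F_{j,n}(x)=\prod_{i=1}^p[\Psi_i(x_i)+\Psi_i(-x_i)]-2\prod_{i=1}^p\Psi_i(x_i),\tag{6}$$

$$F(x)=\sum_{j=1}^p\Bigl[\sum_{n<n_*}e^{-x_j^2/n}F_{j,n}(x)+F_{j,n_*}(x)+\Phi(-x_j-2\sqrt L)\Bigr],\tag{7}$$

where $\Phi$ is the standard normal distribution function.

Lemma 2 in Appendix A provides constants $0<c_0<C_0$, depending only on $p$, such that $|F|\le C_0$ on $\mathbb R^p$ and $F\ge c_0$ at the alternatives to be detected. Fix $0<\gamma\le\alpha/3$. Choose a polynomial $\Pi$, non-decreasing on $[-C_0,C_0]$, with

$$\Pi(0)=0,\qquad \Pi(-C_0)\ge-\gamma,\qquad \Pi(c_0)\ge1-\gamma,\qquad \Pi(C_0)\le1.$$

For example, take $\Pi'$ to be a high power of $1-(t-c_0/2)^2/(4C_0^2)$, normalized to integrate to one on that interval. With a scale $S\ge1$, the test is

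$$f(\mu)=\Pi(F(\mu/S)),\qquad \phi_\varepsilon(x,V)=\alpha+(1-\alpha)(1-\gamma)\,[f^V(x)-\varepsilon].\tag{8}$$

By (4), its power function is the same for every admissible $V$.

## 4 Power under a Bias Constraint

The first theorem bounds the power of all tests.

**Theorem 1 (Undetectable Alternatives).** *Let $V$ be nonsingular. There is $c>0$, depending only on $V$, such that every $\varepsilon$-unbiased test satisfies*

$$|\beta(\mu)-\alpha|\le6\exp\{-c\sqrt L/J(\mu)\}\qquad\text{for all }\mu\in\mathbb R^p.$$

Letting $\varepsilon\to0$ recovers Lehmann's theorem. The next result shows that $J$ is the right index.

**Theorem 2 (Detectable Alternatives).** *Fix $\bar v>0$ and $0<\gamma\le\alpha/3$. There are positive constants $S$, $C$ and $\varepsilon_0$, depending only on $p$, $\gamma$ and $\bar v$, with the following property. For $\varepsilon\le\varepsilon_0$ and every $V$ with eigenvalues in $[0,\bar v]$, formula (8) defines an $\varepsilon$-unbiased test. Its power is at least $1-3\gamma$ whenever*

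$$|\mu^-|\ge C\qquad\text{and}\qquad J(\mu)\ge C\sqrt L.\tag{9}$$

For nonsingular $V$, the first condition in (9) is needed even without a bias constraint. The Neyman–Pearson lemma bounds power by $\Phi(\Phi^{-1}(\alpha)+d_V(\mu))$.

To interpret the second condition, suppose one inequality is violated by $r\ge C$ and all others are slack by $s\ge r$. Detection requires $s$ to be at least of order $\sqrt L/r$, and that order suffices. A larger violation thus compensates for less slack elsewhere, in inverse proportion.

The product in $J$ is a cost of unbiasedness that similarity does not entail. To see this, replace $F$ by

$$\prod_j(1-e^{-x_j^2})\ \sum_j[\Phi(-x_j-p)-\Phi(-p)]$$

and omit $\varepsilon$ from (8). This function is non-positive on $H_0$ and zero on its boundary. It is bounded below by a positive constant at alternatives with $\min_j|x_j|\ge p$. The proof of Theorem 2 then gives an exactly similar level $\alpha$ test with power at least $1-3\gamma$ at all alternatives with $\min_j|\mu_j|\ge C$.

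## 5 Exact Detection Boundaries

All limits in this section are taken as $\varepsilon\to0$, with $\delta\in(0,1)$ fixed.

### 5.1 Two Independent Inequalities

**Theorem 3 (The Hyperbolic Boundary).** *Let $p=2$ and $V=I$. Let $\mathcal S$ be the set of alternatives with $\delta\le|\mu_1/\mu_2|\le1/\delta$.*

*(1) $\beta(\mu)\to\alpha$ uniformly over $\varepsilon$-unbiased tests and over $\mu\in\mathcal S$ with $|\mu_1\mu_2|\le(1-\delta)R_\varepsilon$.*

*(2) There are $\varepsilon$-unbiased tests for which $\beta(\mu)\to1$ uniformly over $\mu\in\mathcal S$ with $|\mu_1\mu_2|\ge(1+\delta)R_\varepsilon$.*

In terms of sample size, fix an alternative $\theta$ with $\theta_1\theta_2\neq0$ and require a given power in $(\alpha,1)$ there. The least achievable bias is $\exp\{-(\pi^2/8+o(1))T^2\theta_1^2\theta_2^2\}$. Its exponent is quadratic in $T$, whereas the exponent of an error probability is at most linear.

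### 5.2 Uniform Detection

**Theorem 4 (The Uniform Detection Radius).** *Let $p\ge2$ and let $V$ be nonsingular.*

*(1) Suppose some off-diagonal element of $V$ is non-positive. Then there is a vector $w\ge0$ such that $d_V(-tVw)=t$ for $t\ge0$, and $\beta(-tVw)\to\alpha$ uniformly over $\varepsilon$-similar tests and $0\le t\le(1-\delta)R_\varepsilon$.*

*(2) With no sign condition on $V$, there are $\varepsilon$-unbiased tests for which $\beta(\mu)\to1$ uniformly over $d_V(\mu)\ge(1+\delta)R_\varepsilon$.*

Under the condition of part (1), near similarity and near unbiasedness therefore have the same worst-case cost. The hardest directions have the form $-Vw$. This is also the form of the directions in which the test of Chen and Szroeter (2012, Theorem 5) is locally most powerful.

A simple benchmark rejects when the likelihood ratio test of level $\varepsilon$ rejects, and otherwise rejects with probability $\alpha-\varepsilon$. It needs distance $(1+o(1))\sqrt{2L}$ in every direction. For uniform detection, the test of part (2) needs only a fraction $4/\pi^2\approx0.41$ of its observations.

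Randomization is not essential when $V$ is nonsingular. All tests constructed here are Lipschitz. Reject when the fractional part of $X_1/\ell$ is below $(1-\varepsilon)\phi(X)$. As $\ell\to0$, the power of this rule tends to $(1-\varepsilon)\beta$ uniformly in $\mu$. It is therefore $3\varepsilon$-unbiased for small $\ell$.

## 6 Uniform Asymptotic Size and Bias

Let $\hat\theta$ estimate $\theta_G$, where the data distribution $G$ ranges over a set $\Gamma$. Let $\Gamma_0$ be the subset on which $\theta_G\ge0$.

**Assumption [U1].** *The bounded Lipschitz distance between the law of $\sqrt T(\hat\theta-\theta_G)$ and $N(0,V_G)$ tends to zero uniformly over $\Gamma$.*

**Assumption [U2].** *The eigenvalues of $V_G$ and of its estimator $\hat V$ lie in $[0,\bar v]$, and $\hat V-V_G\to0$ in probability uniformly over $\Gamma$.*

No lower bound on any variance is imposed.

**Theorem 5 (Uniform Asymptotic Unbiasedness).** *Assume [U1] and [U2], and let $\varepsilon_T\to0$ at any rate. With the constants of Theorem 2, put $\beta_T(G)=E_G\phi_{\varepsilon_T}(\sqrt T\hat\theta,\hat V)$. Then*

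$$\limsup_{T\to\infty}\sup_{G\in\Gamma_0}\beta_T(G)\le\alpha\le\liminf_{T\to\infty}\inf_{G\in\Gamma\setminus\Gamma_0}\beta_T(G).$$

*Moreover, $\liminf\beta_T(G_T)\ge1-3\gamma$ whenever $\mu=\sqrt T\theta_{G_T}$ satisfies (9) with $L=\log(1/\varepsilon_T)$.*

If $\Gamma$ contains a full normal location family with nonsingular covariance, Theorem 1 applies at each $T$ to any competing test that is $\varepsilon_T$-unbiased over $\Gamma$.

## 7 Conclusions

For a fixed number of inequalities on a normal mean with known nonsingular covariance, this paper has determined, up to constants, which alternatives remain detectable when bias is limited to $\varepsilon$. It has found the exact boundary for two independent inequalities away from the axes. It has also found the exact uniform detection radius when some correlation is non-positive. The exact constants in other configurations are not determined here.

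The results describe what is attainable for small $\varepsilon$. The constructed tests reject with probability near $\alpha$ over large regions, and are open to the objections raised by Perlman and Wu (1999). We make no claim about their performance at moderate $\varepsilon$. Theorem 1 shows, however, that an expanding region of nearly constant power is unavoidable as bias vanishes.

## Appendix A. Properties of the Smoothers

In both appendices, $c$ and $C$ denote positive constants that do not depend on $\varepsilon$ and may change from line to line.

**Lemma 1.** *Write $\Psi=\Psi_{n,\lambda}$ and let $t\ge0$.*

*(i) $|\Psi(z)|\le e^{(\operatorname{Im}z)^2}\Psi(|z|)$ for complex $z$, and $0\le\Psi(-t)\le\Psi(t)\le\min(1,t^2/n)$.*

*(ii) If $t\ge5\sqrt n$, then $\Psi(t)\ge3/4$ and $\Psi(t)-\Psi(-t)\ge1/4$.*

*(iii) $\Psi(-t)\le\rho\Psi(t)+e^{3n-\lambda n^2}$. Here $\rho=1-e^{-\lambda}$ if $\lambda\ge1$, and $\rho=e^{-A}$ if $\lambda=1/A$ for an integer $2\le A\le n$.*

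**Proof.** (i) The function $w(z)e^{z^2/2}$ has non-negative Taylor coefficients. Hence $|w(z)|\le e^{(\operatorname{Im}z)^2}w(|z|)$, and we integrate along the segment from $0$ to $z$. Also $w\ge0$ on the real line. Finally, $w$ increases on $[0,\sqrt n]$, so $\Psi(t)/t^2$ increases there.

(ii) For $s\ge4\sqrt n$, the logarithmic derivative of $sw(s)$ is at most $(2n+3)/s+\sqrt n-s\le-7\sqrt n/4$. So $1-\Psi(5\sqrt n)\le e^{-7/4}<1/4$. By (i), $\Psi(\sqrt n/2)\le1/4$. For $s\ge\sqrt n/2$ we have $w(-s)/w(s)\le e^{-2\sqrt ns}\le e^{-1}$. Thus $\Psi(t)-\Psi(-t)\ge(1-e^{-1})/2>1/4$.

(iii) Put $\xi_k=\sqrt ne^{-\lambda k}$. For $s\ge\sqrt n$, $w(-s)/w(s)\le e^{-2n}\le\rho$. For $\xi_n\le s\le\sqrt n$, the ratio is at most $\prod_k[(s-\xi_k)/(s+\xi_k)]^2$. If $\lambda\ge1$, some $\xi_k$ lies in $[e^{-\lambda}s,s]$, and its factor is at most $1-e^{-\lambda}$. If $\lambda=1/A$, at least $A$ of the $\xi_k$ lie in $[s/e,es]$, and each of their factors is below $e^{-1}$.

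Hence $\Psi(-t)\le\rho\Psi(t)+\Psi(\xi_n)$. On $[0,\xi_n]$ we have $w\le e^{n/2}(4n)^{n+1}e^{-\lambda n^2}$. On $[\sqrt n,\sqrt n+1]$ we have $w\ge e^{(n-1)/2}n^{n+1}$. Therefore

$$\Psi(\xi_n)\le\tfrac12\sqrt{en}\,4^{n+1}e^{-\lambda n^2}\le e^{3n-\lambda n^2}.\qquad\blacksquare$$

**Lemma 2.** *There are positive constants $c_0,C_0,C_1$, depending only on $p$, such that $F$ in (7) has the following properties.*

*(i) $|F(x+iy)|\le C_0e^{3|y|^2}$.*

*(ii) $F\ge0$ on $H_1$, and $F\le C_0(1+\log L)\varepsilon^2$ on $H_0$.*

*(iii) $F(x)\ge c_0$ if $|x^-|\ge C_1$ and $J(x)\ge C_1\sqrt L$.*

**Proof.** (i) Let $z=x+iy$. Lemma 1(i) gives $|F_{j,n}(z)|\le Ce^{|y|^2}\min(1,|z_j|^2/n)$. Also $|e^{-z_j^2/n}|\le e^{2|y|^2}e^{-|z_j|^2/n}$ and $|\Phi(-z_j-2\sqrt L)|\le e^{|y|^2/2}$. The sum of $e^{-s/n}\min(1,s/n)$ over powers of two is bounded uniformly in $s\ge0$.

(ii) If $x_k<0$, then

$$F_{j,n}(x)\ge[\Psi_k(|x_k|)-\Psi_k(-|x_k|)]\prod_{i\ne k}\Psi_i(|x_i|)\ge0.\tag{10}$$

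Now let $x\ge0$. The additive errors in Lemma 1(iii) are at most $\varepsilon^2$, because $3n-5L\le-2L$ and $3n'-n'^2/A_n\le-4n^2A_n\le-2L$. The choice of $A_n$ gives

$$(2-e^{-\lambda_n})(1+e^{-A_n})^{p-1}\le2\exp\{-e^{-\lambda_n}/2+pe^{-A_n}\}\le2.$$

So $F_{j,n}(x)\le C\varepsilon^2$. There are $O(1+\log L)$ such terms, and $\Phi(-2\sqrt L)\le\varepsilon^2$.

(iii) By (10), all terms of $F(x)$ are non-negative. If some $x_k\le-2\sqrt L$, then $F(x)\ge1/2$. Otherwise, let $j$ minimize $|x_j|$. For all $i\ne j$,

$$(1+|x_j|)(1+|x_i|)\ge(C_1-2\sqrt p)\sqrt L.\tag{11}$$

Take $C_1$ large. If $|x_j|<5$, then (11) makes every other $|x_i|$ exceed $2\sqrt L$. These coordinates are then positive, contradicting $|x^-|\ge C_1$. So there is a largest power of two $n\le n_*$ with $5\sqrt n\le|x_j|$.

If $n<n_*$, then $|x_j|<5\sqrt{2n}$ and $e^{-x_j^2/n}\ge e^{-50}$. Since $n'\le CL/n$, (11) gives $|x_i|\ge5\sqrt{n'}$ for $i\ne j$. If $n=n_*$, the same bound follows from (11), $|x_i|\ge|x_j|$ and $n'\le C\sqrt L$. In both cases (10) and Lemma 1(ii) finish the proof. ∎

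## Appendix B. Proofs of the Theorems

### B.1 Taylor Coefficients at a Corner

Let $q(x,y)=\sum q_{ab}x^ay^b$ be a non-zero polynomial. Its *Ronkin function* $N_q(u,v)$ is the mean of $\log|q|$ over the torus $|x|=e^u$, $|y|=e^v$. It is convex. The *amoeba* of $q$ is the set of $(u,v)$ whose torus contains a zero of $q$. For a convex function $N$ and a Borel set $E$, let $\mathcal M_N(E)$ be the area of the set of subgradients of $N$ at points of $E$. We write $|E|$ for area and use three published results.

- **[R1]** (Passare and Rullgård 2004.) $\mathcal M_{N_q}(E)\ge|E|/\pi^2$ for every Borel subset $E$ of the amoeba.
- **[R2]** (Mahler 1962.) If $q$ has degree at most $D$ in each variable, then $|q_{ab}|e^{au+bv}\le4^De^{N_q(u,v)}$.
- **[R3]** (Gutiérrez 2001, Section 1.2.) If convex functions $N_k$ converge locally uniformly to $N$ on an open convex set, then $\limsup\mathcal M_{N_k}(E)\le\mathcal M_N(E)$ for every compact subset $E$.

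**Lemma 3 (Corner Lemma).** *For each $\delta\in(0,1)$ there is $c>0$ with the following property. Let $g=\sum g_{ab}x^ay^b$ have real coefficients and satisfy $|g|\le1$ on the open unit bidisc. Suppose $g\le\varepsilon$ on $(0,1)^2$ and $g\ge-\varepsilon$ on the other three open quadrants of $(-1,1)^2$. If $L\ge1/c$, then*

$$|g_{ab}|\le\varepsilon^c\qquad\text{whenever}\qquad ab\le(1-\delta)\frac{2L}{\pi^2}\quad\text{and}\quad a+b\le cL.$$

**Proof.** Put $t=2(1-\delta)/\pi^2$. If the lemma fails, there is a sequence of examples with

$$L\to\infty,\qquad ab\le tL,\qquad a+b=o(L),\qquad \log|g_{ab}|\ge-o(L).$$

By symmetry assume $a\ge b$.

*1. Rescaling.* Choose $K\to\infty$ with $K(a+b+1)=o(L)$, and let $D=\lceil L/K\rceil=o(L)$. Let $q$ be the Taylor polynomial of $g(e^{-K}x,e^{-K}y)$ of degree $D$ in each variable. The truncation error on the closed unit bidisc is eventually below $\varepsilon$. So $|q|\le2$ there, $q$ obeys the sign conditions with $2\varepsilon$, and $\log|q_{ab}|\ge-o(L)$.

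Set $U=\min(\sqrt L,\sqrt tL/a)$ and $W=L/U$. Both tend to infinity, and $aU$ and $bW$ are at most $\sqrt tL$. Define $N_L(u,v)=N_q(Uu,Wv)/L$. Since $UW=L$, [R1] holds with the same constant for $N_L$ and the rescaled amoeba.

By [R2] and convexity, a subsequence converges locally uniformly on $\{u<0,v<0\}$ to a convex function $N$ with

$$\sqrt t\,(u+v)\le N(u,v)\le0.\tag{12}$$

*2. The sign pattern forces complex zeros.* Suppose $q$ has no zero on the torus over $(u,v)$. The number of zeros of $q(\cdot,y)$ in $|x|<e^u$ is then constant on $|y|=e^v$. For real $y$, its parity determines the sign of $q(e^u,y)q(-e^u,y)$, because non-real zeros occur in pairs. The product of the four values $q(\pm e^u,\pm e^v)$ is therefore positive.

If $u,v<0$ and all four values exceed $2\varepsilon$ in modulus, exactly one of them is negative. Such a point $(u,v)$ must lie in the amoeba.

*3. The amoeba fills $\{N>-1\}$.* For a non-zero polynomial $h$ in one variable,

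$$\int_{\mathbb R}\Bigl|\log|h(\pm e^u)|-\frac1{2\pi}\int_0^{2\pi}\log|h(e^{u+i\omega})|\,d\omega\Bigr|\,du\le C\deg h.$$

Indeed, by Jensen's formula, a root $\zeta\ne0$ contributes $\log|1-\xi e^{-|u-\log|\zeta||}|$ with $|\xi|=1$, and a root at zero contributes nothing.

Apply this bound in each variable in turn. On any fixed square, each of the four functions $L^{-1}\log|q(\pm e^{Uu},\pm e^{Wv})|$ differs from $N_L$ in mean absolute value by at most $CD(U^{-1}+W^{-1})/L\to0$. By step 2, any compact $E\subset\{N>-1\}$ lies in the rescaled amoeba apart from a set of vanishing area. Now [R1] and [R3] give

$$\mathcal M_N(E)\ge|E|/\pi^2.\tag{13}$$

By exhaustion, (13) also holds for open subsets of $\{N>-1\}$.

*4. Comparison with an explicit solution.* Define

$$Q(s)=-\frac1\pi\int_0^{\min(s,2)}\sqrt{\frac{2-r}{r}}\,dr.$$

Then $Q(0)=0$, $Q=-1$ on $[2,\infty)$, and $Q$ is continuously differentiable on $(0,\infty)$. Where $s=uv\in(0,2)$, the Hessian determinant of $Q(uv)$ is $-(sQ'(s)^2)'=\pi^{-2}$.

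For $0<\eta<1$, put $\bar N=(1-\eta)Q(uv)+\eta(1-u-v)$ and $\Omega=\{N>\bar N\}$. Since $N\le0$, this open set has compact closure in the open negative quadrant. It lies in $\{N>-1\}$, and $N=\bar N$ on its boundary.

Let $\ell$ be an affine function supporting $N$ at a point of $\Omega$. Then $\bar N-\ell$ is negative at that point and non-negative on $\partial\Omega$, so it has an interior minimum. Thus every subgradient of $N$ on $\Omega$ belongs to $\nabla\bar N(\Omega)$. The gradient of $\bar N$ is constant where $uv\ge2$. Hence

$$\mathcal M_N(\Omega)\le(1-\eta)^2|\Omega|/\pi^2.$$

By (13), $\Omega$ is empty.

Letting $\eta\to0$ gives $N(u,v)\le Q(uv)$. With (12), as $s\downarrow0$,

$$-2\sqrt t\,s\le N(-s,-s)\le Q(s^2)=-\bigl(2\sqrt2/\pi+o(1)\bigr)s.$$

This requires $t\ge2/\pi^2$, a contradiction. ∎

### B.2 Proof of Theorem 1

Let $f=\beta-\alpha$. By (3), $|f(x+iy)|\le e^{B|y|^2}$ for a constant $B$. Number the coordinates so that the minimum in (1) is attained by the first two, with $|\mu_1|\ge|\mu_2|$. Write $\mu=(\mu_1,\mu_2,\nu)$.

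Define $\lambda>0$ by $\lambda^2=c\sqrt L/J(\mu)$, where $c$ is small. The claim is trivial if $\lambda<1$. Otherwise, put $r_j=\lambda(1+|\mu_j|)$ for $j=1,2$. Then $1$, $r_1$, $r_1r_2$ and $|\nu^-|$ are all at most $c\sqrt L$.

Let $f_{ab}(\zeta)$ be the Taylor coefficients in $(x,y)$ of

$$f(3r_1x,\ 3r_2y,\ \nu^++\zeta\nu^-),$$

where $\nu=\nu^+-\nu^-$. For $|\zeta|\le2$ they are bounded by $M=\exp(18Br_1^2+4B|\nu^-|^2)$. For $\zeta\in[0,1]$, this function divided by $M$ satisfies the hypotheses of Lemma 3.

Put $K=18B+1$. For $c$ small, Lemma 3 with $\delta=1/2$ gives

$$|f_{ab}(\zeta)|\le M\varepsilon^{c_1}\qquad\text{for }\zeta\in[0,1],\quad a\le Kr_1^2,\quad b\le Kr_2^2,$$

where $c_1>0$ is absolute. Apply the two-constants theorem (Ransford 1995) in the disc $|\zeta|<2$ slit along $[0,1]$. It gives $|f_{ab}(-1)|\le M\varepsilon^{c_2}$ for an absolute $c_2>0$. For $c$ small, this is at most $e^{-\lambda^2}$.

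Now $f(\mu)=\sum f_{ab}(-1)x^ay^b$ at a real point with $|x|,|y|\le1/3$. Split the sum into three parts.

- The terms just bounded contribute at most $\frac94e^{-\lambda^2}$.
- Since $x$ is real, Cauchy's estimate in $y$ alone gives $|\sum_af_{ab}(-1)x^a|\le e^{9Br_2^2}$. So the terms with $b>Kr_2^2$ contribute at most $\frac32e^{-r_2^2}$.
- The remaining terms have $a>Kr_1^2$ and $|f_{ab}(-1)|\le e^{18Br_1^2}$. They contribute at most $\frac94e^{-r_1^2}$.

The total is at most $6e^{-\lambda^2}$. ∎

### B.3 Proofs of Theorems 2 and 5

By Lemma 2(i) and Cauchy's estimate, $\Pi\circ F$ and its gradient are bounded by $Ce^{C|y|^2}$ at $x+iy$. For $f$ in (8), it follows that

$$|f^V(x)-f(x)|\le CS^{-1}E\bigl[|Z|e^{C|Z|^2/S^2}\bigr]\le\gamma$$

when $S$ is large, uniformly in $x$, $\varepsilon$ and the admissible $V$. Hence $-2\gamma\le f^V\le1+\gamma$. For $\varepsilon\le\gamma$, this gives $0\le\phi_\varepsilon\le1$.

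By (4), the power is $\alpha+(1-\alpha)(1-\gamma)[f(\mu)-\varepsilon]$. Lemma 2(ii) gives $f\ge0$ on $H_1$, and $f\le\varepsilon$ on $H_0$ for small $\varepsilon$. So (2) holds. Since $J(\mu/S)\ge J(\mu)/S^2$, Lemma 2(iii) gives $f\ge1-\gamma$ under (9) with $C=C_1S^2$. The power is then at least $1-3\gamma$. This proves Theorem 2.

Increasing $S$ if necessary, the same gradient bound makes $\phi_\varepsilon$ Lipschitz in $(x,V^{1/2})$, with a constant independent of $\varepsilon$. The matrix square root is uniformly continuous on the admissible set. So [U1] and [U2] imply that $\beta_T(G)$ differs from the normal-model power at $\sqrt T\theta_G$ by $o(1)$, uniformly over $\Gamma$. Theorem 5 follows. ∎

### B.4 Assembling a Test from Entire Functions

The exact constants require a sharper use of (4).

**Lemma 4.** *Let $V$ be nonsingular and $0<\sigma<1$. For each small $\varepsilon$, suppose given a fixed finite number of sets $S_l\subset\mathbb R^p$ and entire functions $f_l$, real on $\mathbb R^p$, such that:*

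*(i) $|f_l(x+iy)|\le Ce^{\sigma\|y\|^2/2}$;*

*(ii) $f_l\le\varepsilon/2$ on $H_0$ and $f_l\ge-\varepsilon/2$ on $H_1$;*

*(iii) $f_l\to1$ uniformly on the $\rho$-neighborhood of $S_l$, for some $\rho=\rho(\varepsilon)\to\infty$.*

*Then there are $\varepsilon$-unbiased tests whose power tends to one uniformly on $\bigcup_lS_l$.*

**Proof.** Partition the union of the $\rho/2$-neighborhoods into Borel sets $B_l$, each contained in the corresponding neighborhood. Put

$$\chi_l(\mu)=P(\mu+\sqrt\rho Z\in B_l),\qquad\chi=\sum_l\chi_l,\qquad f=\sum_l\chi_lf_l.$$

On $\mathbb R^p$ we have $0\le\chi\le1$ and $|\nabla\chi|\le C\rho^{-1/2}$. Also $\chi\to1$ uniformly on $\bigcup_lS_l$.

The function $f$ inherits (ii). Since $|\chi_l(x+iy)|\le e^{\|y\|^2/(2\rho)}$, it also inherits (i), with a slightly larger $\sigma<1$. Outside the $\rho$-neighborhood of $S_l$, $\chi_l\to0$ uniformly. With (iii), this gives $f-\chi\to0$ uniformly on $\mathbb R^p$.

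For any real points $x_\varepsilon$, the functions $f(x_\varepsilon+\cdot)-\chi(x_\varepsilon)$ are locally bounded on $\mathbb C^p$ and tend to zero on $\mathbb R^p$. By Vitali's theorem they tend to zero on $\mathbb C^p$. Dominated convergence gives $\gamma_\varepsilon:=\sup|f^V-\chi|\to0$. For small $\varepsilon$, the required test is

$$\alpha+(1-\alpha)(1-\gamma_\varepsilon)(f^V-\varepsilon/2).\qquad\blacksquare$$

### B.5 Proof of Theorem 3

*Proof of part (1).* Put $h(z)=(\beta(z)-\alpha)e^{(z_1^2+z_2^2)/4}$. By (3), $|h(z)|\le e^{|z|^2/4}$. Thus $e^{-1/2}h$ satisfies the hypotheses of Lemma 3.

At the alternatives considered, $\mu_j^2=O(\sqrt L)$ and $\mu_1^2\mu_2^2/4\le(1-\delta)^2\,2L/\pi^2$. Set

$$A_j=(1+\eta)\mu_j^2/2+\eta\sqrt L.$$

For small fixed $\eta>0$, we have $A_1A_2\le(1-\delta)2L/\pi^2$. Expand

$$\beta(\mu)-\alpha=e^{-|\mu|^2/4}\sum h_{ab}\mu_1^a\mu_2^b.$$

By Lemma 3, the terms with $a\le A_1$ and $b\le A_2$ contribute at most $\varepsilon^ce^{O(\sqrt L\log L)}\to0$.

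Put $s=\mu_1^2/(2A_1)\le1/(1+\eta)$. Apply Cauchy's estimate on $|z_1|=\sqrt{2A_1}$, with $z_2=\mu_2$. The terms with $a>A_1$ contribute at most

$$e^{A_1(1-s)/2}\sum_{a>A_1}s^{a/2}\le Ce^{A_1(1-s+\log s)/2}\le Ce^{-c\sqrt L}.$$

For the remaining terms use the radii $|\mu_1|$ and $\sqrt{2A_2}$. The same calculation bounds them by $C(A_1+1)e^{-c\sqrt L}$. This proves part (1).

*Proof of part (2).* After division by $L^{1/4}$, the target set does not depend on $\varepsilon$. It is covered, with a positive margin, by finitely many sets

$$\{s_1\mu_1\ge c_1,\ s_2\mu_2\ge c_2\},\qquad c_1,c_2>0,\qquad c_1c_2>\sqrt8/\pi,$$

where the signs $s_j$ are not both positive. By Lemma 4, it suffices to treat one such set. We construct a function $k$ that satisfies (i) and (ii) of that lemma and tends to one uniformly on $\{s_j\mu_j\ge c_jL^{1/4},\ j=1,2\}$.

#### 1. A Polynomial with Almost the Required Signs

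Fix a small $\tau>0$ and let $\kappa=\cos\tau$. For odd $m$ and $n$, define

$$P(\xi,\zeta)=\kappa(1+\xi\zeta)-\xi-\zeta,$$

$$G(x,y)=\prod_{\xi^m=x}\ \prod_{\zeta^n=y}P(\xi,\zeta)=\prod_{\xi^m=x}\bigl[(\kappa-\xi)^n-y(1-\kappa\xi)^n\bigr].\tag{14}$$

This is a real polynomial of degree $n$ in $x$ and $m$ in $y$. For real $x,y$ with $|x|<\kappa^m$ and $|y|<\kappa^n$, we claim that

$$G\ge0\ \text{ if }\min(x,y)\le0,\qquad G\le\kappa^{mn}\ \text{ if }x,y\ge0.\tag{15}$$

Pairing conjugate factors shows that $G$ is a non-negative multiple of $P(\xi,\zeta)$, evaluated at the real roots $\xi,\zeta\in(-\kappa,\kappa)$. If $\xi\le0$, then $(\kappa-\xi)/(1-\kappa\xi)\ge\kappa>\zeta$, so $P>0$. The case $\zeta\le0$ is symmetric.

For the second claim we may assume $P(\xi,\zeta)>0$. Write

$$\log\frac P\kappa=\log\Bigl(1-\frac\xi\kappa\Bigr)+\log\Bigl(1-\zeta\Bigl[\kappa+\frac{1-\kappa^2}{\kappa-\xi}\Bigr]\Bigr).$$

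This power series has non-positive coefficients and converges absolutely at the non-negative roots. Summing over all roots retains only the monomials whose exponents are multiples of $m$ and $n$ respectively. Hence $\log(G/\kappa^{mn})\le0$, which proves (15).

#### 2. The Size of the Polynomial

For $u<0$ and $\xi=e^{u+i\omega}$, put $\ell_u(\omega)=\log|(\kappa-\xi)/(1-\kappa\xi)|$. The identity

$$e^{2\ell_u(\omega)}=1-\frac{(1-\kappa^2)(1-e^{2u})}{|1-\kappa\xi|^2}$$

shows that $\ell_u$ is even and has positive derivative on $(0,\pi)$. By Jensen's formula, $N_P(u,v)$ is the mean over $\omega$ of

$$\Theta_{u,v}(\omega)=\log|1-\kappa\xi|+\max\{\ell_u(\omega),v\}.$$

Where $\ell_u(\omega)=v$ has a solution $\omega(u,v)\in(0,\pi)$, we obtain $\partial_vN_P=\omega(u,v)/\pi$.

Let $u_0=2\log\kappa$. For $u\in[u_0,0)$ and $\tau$ small, direct calculation gives $\cos\omega(u,u)=\kappa\cosh u\in(\kappa,1)$. So $0<\omega(u,u)<\tau$. Since $P$ is symmetric, both partial derivatives of $N_P$ at $(u,u)$ equal $\omega(u,u)/\pi$. Also $N_P(0,0)=0$. Therefore

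$$N_0:=N_P(u_0,u_0)\ge(4\tau/\pi)\log\kappa.\tag{16}$$

Near $(u_0,u_0)$, both $\omega(u,v)$ and $N_P$ are smooth, and $\partial_v\omega>0$.

Let $m,n\to\infty$ with $m/n$ bounded away from zero and infinity. Put

$$a=n\,\omega(u_0,u_0)/\pi,\qquad b=m\,\omega(u_0,u_0)/\pi.$$

Take $|x|=e^{mu}$ and $|y|=e^{nv}$, where $u=u_0+s/m$, $v=u_0+t/n$ and $(s,t)$ lies in a fixed bounded set. Let $\omega_1,\dots,\omega_m$ be the arguments of the $m$th roots of $x$. Factoring the larger term out of each bracket in (14) gives

$$\log|G(x,y)|=n\sum_j\Theta_{u,v}(\omega_j)+\sum_j\log|1-q_j|,\qquad |q_j|=e^{-n|\ell_u(\omega_j)-v|}.$$

The periodic function $\Theta_{u,v}$ is Lipschitz and its derivative has uniformly bounded variation. Its $l$th Fourier coefficient is thus $O(l^{-2})$, and the $m$-point average has error $O(m^{-2})$. So the first term is

$$mnN_P(u,v)+O(1)=mnN_0+as+bt+O(1).$$

Moreover, $|q_j|\le e^{-cnd_j}$, where $d_j$ is the angular distance from $\omega_j$ to $\{\pm\omega(u,v)\}$. Hence $\sum_j|q_j|\le C$, and

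$$\log|G(x,y)|\le mnN_0+as+bt+C.\tag{17}$$

If $x$ is real, every $\omega_j$ is a multiple of $\pi/m$. If also $m\omega(u,v)/\pi$ is at least $1/8$ from the integers, all $|q_j|$ are bounded away from one. As a function of $(s,t)$, this quantity has bounded gradient, and its $t$-derivative is bounded below by a positive constant. So there is $t_0=O(1)$ such that, for real $x,y$ and $(s,t)$ within a fixed distance of $(0,t_0)$,

$$\log|G(x,y)|\ge mnN_0+as+bt-C.\tag{18}$$

#### 3. Localization

Fix $\sigma<1$, and put $\rho_1=\sqrt{2a/\sigma}$ and $\rho_2=\sqrt{2b/\sigma}$. Define

$$\tilde G(z)=e^{-mnN_0-bt_0}\,G\bigl(e^{mu_0}z_1/\rho_1,\ e^{nu_0+t_0}z_2/\rho_2\bigr),$$

$$B(z)=\tilde G(z)\prod_{j=1}^2(z_j/\rho_j)^2e^{-\sigma(z_j^2-\rho_j^2)/4}.$$

Let $M(\Delta)$ be the maximum of $\log|\tilde G|$ on the torus $|z_j|=\rho_je^{\Delta_j}$. On that torus, $|B(z)|\le e^{\sigma|\operatorname{Im}z|^2/2}E(\Delta)$, where

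$$\log E(\Delta)=M(\Delta)+2\Delta_1+2\Delta_2-\tfrac a2(e^{2\Delta_1}-1)-\tfrac b2(e^{2\Delta_2}-1).$$

The degrees of $G$ give $M(\Delta)\le C+n\Delta_1^++m\Delta_2^+$. Write $\bar\Delta=\max_j\Delta_j$. For $\bar\Delta$ above a sufficiently large constant, it follows that

$$\log E(\Delta)\le-cne^{2\bar\Delta}+2\Delta_1+2\Delta_2.\tag{19}$$

For $\bar\Delta$ below that constant, use the monotonicity of $M$ and apply (17) at the coordinates $\max(\Delta_j,-1)$. Since

$$\max(s,-1)-\tfrac12(e^{2s}-1)\le-c\min(s^2,1),$$

we obtain

$$\log E(\Delta)\le C-cn\min(|\Delta|^2,1)+2\Delta_1+2\Delta_2.$$

Thus $\int E\,d\Delta=O(1/n)$, and the integral outside any fixed neighborhood of zero is $O(e^{-cn})$.

Near $\Delta=0$, (15) and (18) give $B(s_1\rho_1e^{\Delta_1},s_2\rho_2e^{\Delta_2})\ge ce^{-Cn|\Delta|^2}$. Therefore

$$I:=\int_{\mathbb R^2}B(s_1\rho_1e^{\Delta_1},s_2\rho_2e^{\Delta_2})\,d\Delta\ge c/n.$$

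Define

$$k(z)=\frac1I\int_0^1\!\!\int_0^1B(t_1z_1,t_2z_2)\,\frac{dt_1\,dt_2}{t_1t_2}.$$

This function is entire, because $B$ is divisible by $z_1^2z_2^2$. The bounds on $E$ give $|k(x+iy)|\le Ce^{\sigma|y|^2/2}$. They also show that, for any fixed $\eta>0$, $k\to1$ uniformly on $\{s_j\mu_j\ge(1+\eta)\rho_j,\ j=1,2\}$.

#### 4. The Bias

The integral defining $k(\mu)$ stays in the quadrant containing $\mu$. So any value of $k$ with the wrong sign is bounded by $1/I$ times the integral of the wrongly signed part of $B$.

Since $e^{u_0}=\kappa^2$, (15) applies whenever $\bar\Delta\le cn$. By (19), the remaining region contributes at most $\exp(-e^{cn})$. Use (16), the inequality $-\log\kappa\ge\tau^2/2$, and the bound $\tau^2mn\ge\pi^2ab$. The sign error of $k$ is then at most

$$\kappa^{mn}e^{-mnN_0+O(n)}\le\exp\Bigl\{-\frac{\pi^2}8\sigma^2\Bigl(1-\frac{4\tau}\pi\Bigr)\rho_1^2\rho_2^2+O(n)\Bigr\}.$$

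Choose odd $m,n$ of order $\sqrt L$ so that $\rho_j\sim c_jL^{1/4}/(1+2\eta)$. Since $\pi^2c_1^2c_2^2/8>1$, we can fix $\tau$, $\eta$ and $1-\sigma$ so small that this bound is eventually below $\varepsilon/2$. Lemma 4 completes the proof. ∎

### B.6 Proof of Theorem 4

*Proof of part (1).* Suppose $v_{ij}\le0$. The minimizer $w_0$ of $w'Vw$ on the unit simplex has $Vw_0>0$, by the first-order conditions. Move from $w_0$ toward the $i$th vertex until an element of $Vw$ first vanishes. This happens because the $j$th element is non-positive at that vertex. Normalize the resulting $w\ge0$ so that $w'Vw=1$.

Since $w'\mu\ge0$ on $H_0$, the Cauchy–Schwarz inequality gives $d_V(-tVw)=t$. The positive multiples of $Vw$ lie on the boundary of $H_0$. So $k(z)=\beta(zVw)-\alpha$ satisfies

$$|k(x+iy)|\le e^{y^2/2},\qquad |k|\le\varepsilon\ \text{ on }[0,\infty).$$

Fix $\eta>0$ with $(1+\eta)^{-1/2}>1-\delta$. Put $q(z)=k(z)e^{-\eta(z+t)^2/2}$. Shifting the contour bounds its Fourier transform by $Ce^{-\omega^2/(2+2\eta)}$. Hence $K(s)=\int_{-\infty}^0q(x)e^{sx}dx$ is bounded and holomorphic on $\operatorname{Re}s>0$, with

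$$|K(i\omega)|\le Ce^{-m(\omega)},\qquad m(\omega)=\min\{\omega^2/(2+2\eta),\,L\}.$$

Subharmonicity gives

$$\log|K(1+i\omega)|\le C-\frac1\pi\int\frac{m(\xi)\,d\xi}{1+(\xi-\omega)^2}\le C-\frac{R_\varepsilon}{\sqrt{1+\eta}}.$$

For the second inequality, the integral is smallest at $\omega=0$, because $m$ is even and non-decreasing in $|\xi|$. There it differs by at most $\pi/2$ from $\int m(\xi)\xi^{-2}d\xi=2\sqrt{2L/(1+\eta)}$.

On $x<0$, the function $Q(x)=\int_x^0q$ has transform $K(s)/s$. Plancherel's theorem on $\operatorname{Re}s=1$ yields

$$\int_{-t-1}^{-t}Q(x)^2dx\le C\exp\{2t-2R_\varepsilon/\sqrt{1+\eta}\}\to0.$$

By Cauchy's estimate, $Q''=-q'$ is uniformly bounded. It follows that $k(-t)=-Q'(-t)\to0$, with the stated uniformity.

*Proof of part (2).* Fix $\sigma<1$. Put $L_1=L+\sqrt L$, $\Omega=\sqrt{\sigma L_1/2}$ and $m(\xi)=\min(\xi^2,\Omega^2)/\sigma$. For $\operatorname{Re}s>0$ define

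$$K(s)=\exp\Bigl\{-\frac1\pi\int\frac{s\,m(\xi)}{s^2+\xi^2}\,d\xi\Bigr\}.$$

The real part of the exponent is minus the Poisson integral of $m$. So $|K|\le1$ and $|K(i\omega)|=e^{-m(\omega)}$. Integration gives, locally uniformly on $\operatorname{Re}s\ge0$,

$$\log K(s)=-\frac{2s}{\pi\sigma}\Bigl[\Omega-\frac{\pi s}2+\Bigl(s+\frac{\Omega^2}s\Bigr)\arctan\frac s\Omega\Bigr]=-Ds+\frac{s^2}\sigma+o(1),\tag{20}$$

where $D=4\Omega/(\pi\sigma)\sim R_\varepsilon/\sqrt\sigma$.

By the Paley–Wiener theorem, $K(s)/(1+s)=\int_{-\infty}^0h_0(x)e^{sx}dx$ for a real square-integrable $h_0$. Truncate its spectrum by setting

$$h(z)=\frac1{2\pi}\int_{-\Omega}^\Omega\frac{K(i\omega)}{1+i\omega}e^{-i\omega z}d\omega.$$

This function is entire and real on the real line. Plancherel's theorem gives

$$\int_0^\infty h^2\le e^{-L_1},\qquad\int_{\mathbb R}|h(x+iy)|^2dx\le e^{\sigma y^2/2}.$$

By (20) and dominated convergence, $h(\cdot-D)$ has a non-zero limit in mean square. Define

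$$k(z)=\int_0^\infty h(z+x)^2dx\Big/\int_{\mathbb R}h^2.$$

It is entire, with $|k(x+iy)|\le Ce^{\sigma y^2/2}$. It is non-negative on the real line, and at most $\varepsilon/2$ on $[0,\infty)$ for small $\varepsilon$. For each fixed $\eta>0$, it tends to one uniformly on $(-\infty,-(1+\eta)D]$.

Let $\mu^*$ be the projection of an alternative $\mu$ on $H_0$ in the norm $\|\cdot\|$. The Kuhn–Tucker conditions give $\mu=\mu^*-d_V(\mu)Vw$, where $w\ge0$, $w'Vw=1$ and $\mu^*$ vanishes on the support of $w$.

Choose a finite net $\{w_l\}$ on each coordinate face of $\{w\ge0:w'Vw=1\}$. If the nets are fine enough, every such $w$ has some $w_l$ with support contained in that of $w$ and with $w_l'Vw\ge1-\eta$. Then $w_l'\mu\le-(1-\eta)d_V(\mu)$.

Apply Lemma 4 with $f_l(\mu)=k(w_l'\mu)$ and $S_l=\{w_l'\mu\le-(1+2\eta)D\}$. For $\eta$ and $1-\sigma$ small, these sets eventually cover $\{d_V\ge(1+\delta)R_\varepsilon\}$. ∎
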